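# Pulsing and Chattering for an Online Seller under Delayed Reputational Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Bradonjić, Causley and Cohen model an online seller who advertises below a switching reputation and processes orders above it. Under Brownian noise such a rule chatters. We ask whether true pulses appear when her effort reaches her reputation with a lag of at most $\delta$, and how much noise they survive. We take a smooth, bounded, increasing, strictly concave price and a seller who starts at an interior optimal steady state. We let $\delta\to0$ with volatility $0<\sigma\le\delta^\beta$, for any fixed $\beta>0$.

The answer changes at $\sigma=\delta^{1/6}$. If $\sigma\ll\delta^{1/6}$, every strategy that is optimal to second order cycles across a band of width of order $\delta^{2/3}$, although switching is free. To leading order its mean period does not depend on $\sigma$. If $\sigma\gg\delta^{1/6}$, a single switching point is optimal to second order and the band is not. The second-order term of the value has order $\delta^{4/3}$ in the first case and $\delta^{3/2}/\sigma$ in the second, and we compute both constants.

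## 1 Introduction

The seller of Bradonjić, Causley and Cohen [5] has a little spare capacity, which she spends either on advertising or on processing orders. Their model is meant to explain pulsing between the two, and its solution is described by a switching reputation. However, a diffusion that reaches a level immediately crosses it infinitely often. The seller therefore chatters, and the model gives no length for a pulse.

The model has an unusual feature: advertising is paid for in forgone sales, at the *current* price. In practice, ratings arrive some time after the effort that earns them. The seller can then advertise before her price has risen and cash in before it has fallen. Each reversal forfeits part of this advantage, so the lag acts like a switching cost. We ask when this hidden cost is strong enough, against the noise, to turn chattering into pulsing.

The contrast between the two behaviors goes back to Sasieni [14]. In deterministic models, pulses have been obtained from explicit costs [11], from a filtered S-shaped response [8], and from delayed forgetting [2]. Closest to our mechanism is Winkler [15], who shows that a delay can make optimal paths oscillate when the payoff is not separable in stock and control. Gozzi, Marinelli and Savin [10] study stochastic advertising with lags, but with a cost that does not depend on goodwill. For a noisy reputation score without lag, Arcaklioglu and Eksin [3] find, under an approximation, that the best band collapses to a threshold. We know of no earlier result that locates the noise level separating the two behaviors.

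We show that, for small lag and small noise and under assumptions (A1)–(A3) below, this level is $\delta^{1/6}$.

- Below it, an explicit band rule comes within $o(\delta^{4/3})$ of the optimum over all adapted strategies. The threshold rule falls short by much more than $\delta^{4/3}$.
- Above it, the threshold rule comes within $o(\delta^{3/2}/\sigma)$ of the optimum. The band rule falls short by the larger order $\delta^{4/3}$.

Several tools are borrowed. The change of state variable is Artstein's [4]. The pair of verification functions is of the kind used in entry and exit problems [7], where the cube-root law for a small switching cost is due to Dixit [6]. In the calculus of variations it is familiar that a short-range interaction acts as a cost per jump [1], and that such a cost can select a period [13]. The link between sampled sign changes and local time appears in [9].

Section 2 sets up the model and the two rules. Section 3 reduces the payoff to the sum of two costs. Section 4 proves the two main theorems, and Section 5 concludes. The Appendix analyzes the equation without delay.

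## 2 Delayed Feedback Mechanism

### 2.1 Mathematical Formulation

Fix $\rho>0$, $\kappa\ge0$ and $0<\epsilon<1$. As in [5], a strategy is a progressively measurable process $\mu$ with values in $[-\epsilon,\epsilon]$, on any filtered space carrying a Brownian motion $B$. Positive $\mu$ means advertising. The values of $\mu$ on $[-\delta,0)$ are given and arbitrary.

Let $G$ be a probability measure on $[0,1]$ that is not concentrated at $0$. It is the law of the lag in units of $\delta$. Write $\bar G(u)=G((u,1])$ and $m_j=\int u^j\,G(du)$. Reputation and payoff are

$$dR_t=\Big(\int\mu_{t-\delta u}\,G(du)-\kappa R_t\Big)dt+\sigma\,dB_t,\qquad J(\mu)=\mathbb E\int_0^{\tau_0}e^{-\rho t}(1-\mu_t)h(R_t)\,dt,$$

where $\tau_0$ is the first time that $R=0$. The case $\delta=0$ is the model of [5]. We assume the following throughout.

**(A1)** $h\in C^3[0,\infty)$ satisfies $h>0$, $h'>0$ and $h''<0$, and $h,h'',h'''$ are bounded.

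**(A2)** The function $g(x)=(1-\kappa x)h'(x)-(\rho+\kappa)h(x)$ has a zero $r>0$ with $\kappa r<\epsilon$.

**(A3)** $R_0=r$, and $\delta\to0$ with $0<\sigma=\sigma(\delta)\le\delta^\beta$ for a fixed $\beta>0$.

Both price curves of [5], namely $A+C(1-1/\ln(e+R))$ and $A+CR/(1+R)$, satisfy (A1). The equation $g(r)=0$ is the first-order condition for a steady state without noise or delay. Thus (A2) says that the seller can hold this state with capacity to spare. Put

$$c=h'(r),\qquad k=-g'(r),\qquad v_\pm=\epsilon\mp\kappa r,\qquad \Gamma=v_+v_-,\qquad \omega=\frac1{v_+}+\frac1{v_-}=\frac{2\epsilon}{\Gamma}.$$

All of these are positive, since $g'=(1-\kappa x)h''-(\rho+2\kappa)h'$.

We write $\langle F\rangle=\mathbb E\int_0^\infty e^{-\rho t}F_t\,dt$. Constants $K$ and $O(\cdot)$ bounds do not depend on $\delta$, $\sigma$, the strategy or its history.

It is convenient to add to $R$ the feedback that is earned but not yet posted. Set

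$$M_t=\int G(du)\int_{t-\delta u}^te^{\kappa(s-t+\delta u)}\mu_s\,ds,\qquad X_t=R_t+M_t.$$

Then $M=O(\delta)$, and differentiation gives

$$dX_t=(b\mu_t-\kappa X_t)\,dt+\sigma\,dB_t,\qquad b=\int e^{\kappa\delta u}G(du)=1+\kappa m_1\delta+O(\delta^2).\tag{1}$$

In particular $\langle X^2\rangle\le K$. Suppose $\Psi'$ is bounded and locally Lipschitz, and $\Psi''$ grows at most linearly. Then Itô's formula gives

$$\Psi(X_0)+\Big\langle\frac{\sigma^2}2\Psi''(X)+(b\mu-\kappa X)\Psi'(X)-\rho\Psi(X)\Big\rangle=0.\tag{2}$$

### 2.2 Hamilton-Jacobi-Bellman Formulation

Absorption will turn out to be negligible, so we take our benchmark on the whole line. Fix any concave $C^3$ extension of $h$ to $\mathbb R$ that is affine on $(-\infty,-1]$. Let $V_0$ be the value function for $\delta=0$, with volatility $\sigma$ and no absorption. By the standard theory of nondegenerate one-dimensional control [12, Chapter 1], $V_0$ is $C^2$ and solves the equation of [5],

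$$\rho V_0=h-\kappa xV_0'+\frac{\sigma^2}2V_0''+\epsilon|p|,\qquad p:=V_0'-h.\tag{3}$$

**Theorem 1.** *For small $\sigma$ we have $0\le V_0'\le K$, and $p$ has the sign of $r_\sigma-x$ for a point $r_\sigma=r+O(\sigma^2)$. Write $z=x-r_\sigma$ and $\bar z=\min(|z|,1)$, and let $\pm$ be the sign of $z$. Then*

$$|p(x)|=\big(1+O(\sigma^2+|z|)\big)\frac{k}{2\Gamma}\big(\sigma^2|z|+v_\pm z^2\big)\qquad(|z|\le1),\tag{4}$$

$$|p(x)|\ge K^{-1}\bar z\,(\sigma^2+\bar z)\qquad(x\in\mathbb R).\tag{5}$$

*Let $\mu^*(x)=\epsilon\operatorname{sgn}(r_\sigma-x)$ and $\xi=\kappa V_0'-h'$. Let $V_1$ be the bounded $C^1$, piecewise $C^2$ solution of*

$$\rho V_1=\frac{\sigma^2}2V_1''+(\mu^*-\kappa x)V_1'+\epsilon^2h'+\mu^*\xi.\tag{6}$$

*Then $|V_1'+\xi|\le K(\sigma^2+\bar z)$ and $\rho V_1(r_\sigma)=c\Gamma-\rho\kappa rh(r)+O(\sigma^2)$.*

The proof is in the Appendix. From now on $z_t=X_t-r_\sigma$ and $\mu^*_t=\mu^*(X_t)$. Note that $z_0=O(\sigma^2+\delta)$.

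The first-order expansion of the value will be

$$\hat V=V_0(X_0)+m_1\delta\,V_1(X_0).$$

We measure a strategy by its loss rate against this number:

$$L(\mu)=\rho\big(\hat V-J(\mu)\big),\qquad L^*=\inf_\mu L(\mu).$$

A family of strategies, indexed by $\delta$, is *optimal to second order* if $L(\mu)/L^*\to1$.

Define a switching cost, a width, a period and a loss rate by

$$\gamma=c\epsilon^2m_2\delta^2,\qquad w=\Big(\frac{24\gamma}{k\omega}\Big)^{1/3}=\Big(\frac{12c\epsilon\Gamma m_2}{k}\Big)^{1/3}\delta^{2/3},\qquad T=\omega w,\qquad\lambda=\frac{kw^2}8=\frac{3\gamma}T.$$

We compare two rules.

- The **threshold rule** is $\mu_t=\mu^*(X_t)$. Equation (1) then has a solution by Girsanov's theorem.
- The **band rule** uses $\mu=\epsilon$ until $z\ge w/2$, then $\mu=-\epsilon$ until $z\le-w/2$, and so on. It starts with $-\epsilon$ if $z_0\ge w/2$.

These two rules are left running after $\tau_0$. Every other strategy is continued by $\mu=\epsilon$. Neither convention affects $J$.

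## 3 Reduced Model

The disagreement between present and recent effort, and a moving average of effort, are

$$D_t=\int_0^1\bar G(u)\,(\epsilon^2-\mu_t\mu_{t-\delta u})\,du,\qquad a_t=\frac2{m_2}\int_0^1\Big(\int_u^1\bar G\Big)\mu_{t-\delta u}\,du.$$

The weight in $a$ has mass one, so $|a|\le\epsilon$. For almost every $t$,

$$\dot a_t=\frac2{m_2\delta}\int_0^1\bar G(u)(\mu_t-\mu_{t-\delta u})\,du.$$

We have $\epsilon|s-s'|\le\epsilon^2-ss'$ on $[-\epsilon,\epsilon]^2$, and $\int_u^1\bar G\le\bar G(u)$. Hence

$$\frac{\gamma}{2\epsilon}|\dot a|\le c\delta D,\qquad \epsilon^2-a\mu\le\frac2{m_2}D.\tag{7}$$

The two costs of the reduced model are

$$\mathcal R=\big\langle|p(X)|\,|\mu-\mu^*|\big\rangle,\qquad \mathcal S=c\delta\langle D\rangle.$$

The first charges for departing from the threshold rule. The second charges for changing course.

**Lemma 2.** *For every strategy, every bounded integrable $\varphi\ge0$, every $\eta\in(0,1]$ and every $n\ge2$,*

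$$\sigma^2\langle\varphi(z)\rangle\le K\int\varphi,\tag{8}$$

$$\big\langle(\sigma^2+\bar z)|\mu-\mu^*|\big\rangle\le K(\eta+\mathcal R/\eta),\tag{9}$$

$$\langle\bar z^n\rangle\le K_n\big(\mathcal R+(\sigma^2+\delta)^n\big).\tag{10}$$

*In particular $\langle|z|\rangle\to0$ whenever $\mathcal R\to0$.*

*Proof.* We regard test functions as functions of $z$. For (8), use (2) with $\Psi''=\varphi$ and $\Psi(0)=\Psi'(0)=0$. Then $|\Psi'|\le\int\varphi$ and $|\Psi|\le|z|\int\varphi$.

For (9), the set $|z|\le\eta$ contributes at most $K\eta$ by (8). Its complement contributes at most $K\mathcal R/\eta$ by (5).

For (10), take $\Psi'=\bar z^n\operatorname{sgn}z$ and $\Psi(0)=0$. The drift $b\mu^*-\kappa x$ points towards $r_\sigma$ and has size at least a constant $c_0>0$. So (2) gives

$$c_0\langle\bar z^n\rangle\le\Psi(z_0)+b\big\langle|\mu-\mu^*|\bar z^n\big\rangle+\frac{n\sigma^2}2\langle\bar z^{n-1}\rangle.$$

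The middle term is $O(\mathcal R)$ by (5), and Young's inequality handles the last.

Finally, $|z|\le\bar z(1+|z|)$ gives $\langle|z|\rangle\le K\langle\bar z^2\rangle^{1/2}$. ∎

**Theorem 3.** *Uniformly over strategies,*

$$L(\mu)\ge(1+o(1))\,\rho\,(\mathcal R+\mathcal S)+O(\delta^{7/4}),$$

*with equality for the threshold rule and the band rule.*

*Proof.* We first prove equality with $J$ replaced by the unabsorbed payoff $\tilde J=\langle(1-\mu)h(R)\rangle$.

By (2) and (3),

$$\langle(1-\mu)h(X)\rangle=V_0(X_0)-\mathcal R+(b-1)\langle\mu V_0'(X)\rangle.$$

We have $h(R)=h(X)-Mh'(X)+O(\delta^2)$ and $M_t=\delta\int_0^1\bar G(u)\mu_{t-\delta u}\,du+O(\delta^2)$. The second formula gives

$$\mu M=\delta(m_1\epsilon^2-D)+O(\delta^2),\qquad M=m_1\delta\mu-\tfrac12m_2\delta^2\dot a+O(\delta^2).$$

Itô's formula for $e^{-\rho t}a_th'(X_t)$ shows that $\langle\dot a\,h'(X)\rangle=O(1)$. Therefore

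$$\tilde J=V_0(X_0)+m_1\delta\big\langle\epsilon^2h'(X)+\mu\xi(X)\big\rangle-\mathcal R-\delta\langle h'(X)D\rangle+O(\delta^2).$$

By (2) and (6),

$$\big\langle\epsilon^2h'(X)+\mu\xi(X)\big\rangle=V_1(X_0)+\big\langle(\mu-\mu^*)(V_1'+\xi)(X)\big\rangle+O(\delta).$$

By Theorem 1 and (9) with $\eta=\delta^{3/4}$, the middle term is $O(\delta^{3/4}+\delta^{-3/4}\mathcal R)$.

To replace $h'(X)$ by $c$, fix $n\ge2$ with $2n\beta\ge1$. Splitting at $|z|=\eta$ and using (10), we get

$$\delta\big\langle|h'(X)-c|\,D\big\rangle\le K(\eta+\sigma^2)\mathcal S+K\eta^{-n}\delta(\mathcal R+\delta).$$

Taking $\eta=\delta^{1/(4n)}$ and collecting terms,

$$\hat V-\tilde J=(1+o(1))(\mathcal R+\mathcal S)+O(\delta^{7/4}).$$

It remains to compare $J$ and $\tilde J$. If $\mu=\epsilon$ after $\tau_0$, the conditional mean of $h(R_{\tau_0+t})$ is at least $h(0)-K(\delta+\sigma\sqrt t)$. The continuation payoff is then positive for small $\delta$, so $J\le\tilde J$.

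Under either rule, $z$ has drift at least $v_+/2$ on $\{z<-w\}$. The process $((z+w)^-)^n$ therefore has drift at most $K_n\sigma^{2n-2}$. It starts below $K_n(\sigma^2+\delta)^n$ and is at least $(r/2)^n$ at $\tau_0$. For large $n$, optional stopping and (A3) give $\mathbb Ee^{-\rho\tau_0}=O(\delta^2)$. The expected payoff from $R=0$ onwards is bounded, so $J=\tilde J+O(\delta^2)$. ∎

## 4 Pulsing and Chattering

### 4.1 Cost of the Band Rule

**Lemma 4.** *The band rule satisfies $(\frac13-o(1))\lambda\le L\le(1+o(1))\lambda$.*

*Proof.* Let $t_i>0$ be the switching times and put $N=\mathbb E\sum_ie^{-\rho t_i}$. We have $\mu\ne\mu^*$ only when $|z|\le w/2$. So $\mathcal R\to0$, and hence $\langle|z|\rangle\to0$.

Consider the process equal to $\pm z/v_\pm$ while $\mu=\pm\epsilon$. Its drift is $1+o(1)+O(|z|)$, and it jumps by $-T/2$ at each switch. Itô's formula with discounting gives $\rho N\sim2/T$.

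Next consider the process equal to $\frac{k\omega}6(z^\pm)^3$ while $\mu=\pm\epsilon$, where $z^\pm$ are the positive and negative parts. It is $O(w^3)$ and jumps by $-\gamma/2$ at each switch. Its drift, less $\rho$ times its value, is

$$(1+o(1))\frac{k\omega}2\big(v_\pm(z^\pm)^2+\sigma^2z^\pm\big)=(1+o(1))\,|p(X)|\,|\mu-\mu^*|,$$

by (4). Hence $\rho\mathcal R\sim\rho\gamma N/2\sim\lambda/3$.

For $t\ge\delta$,

$$D_t\le2\epsilon^2\int_0^1\bar G(u)\,\#\{i:t-\delta u<t_i\le t\}\,du.$$

Since $\int_0^1u\bar G(u)\,du=m_2/2$, integration gives $\mathcal S\le\gamma N+O(\delta^2)$. Thus $\rho\mathcal S\le(\frac23+o(1))\lambda$, and Theorem 3 completes the proof. ∎

### 4.2 Pulsing below the Critical Noise

A full cycle moves $a$ from $\epsilon$ to $-\epsilon$ and back. So $\rho\langle|\dot a|\rangle/(4\epsilon)$ is the discounted mean number of cycles per unit time, and it is defined for every strategy.

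**Theorem 5.** *Assume (A1)–(A3) and $\sigma=o(\delta^{1/6})$. Then*

$$L^*\sim\lambda=\frac k8\Big(\frac{12c\epsilon\Gamma m_2}{k}\Big)^{2/3}\delta^{4/3}.$$

*The band rule is optimal to second order, while the threshold rule has $L/L^*\to\infty$. Every family that is optimal to second order satisfies*

$$\frac{\rho}{4\epsilon}\langle|\dot a|\rangle\sim\frac1T,\tag{11}$$

*and, for each $\eta>0$,*

$$\Big\langle(\dot a)^-\,\mathbf 1_{\{z<(1/2-\eta)w\}}+(\dot a)^+\,\mathbf 1_{\{z>-(1/2-\eta)w\}}\Big\rangle=o(1/T).\tag{12}$$

In words, the seller cycles with mean period $T$. Apart from a negligible fraction of her switching, she turns to processing only at or above the top of the band, and to advertising only at or below the bottom.

*Proof.* **Step 1: verification functions.** Put

$$W_+(z)=\frac{\lambda z}{v_+}-\frac{k\omega}6(z^+)^3\quad(z\le w/2),\qquad W_-(z)=-\frac{\lambda z}{v_-}-\frac{k\omega}6(z^-)^3\quad(z\ge-w/2).$$

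On the band, the difference $\Delta=W_+-W_-=\lambda\omega z-k\omega z^3/6$ increases strictly from $-\gamma$ to $\gamma$. Its derivative vanishes at both ends. Extend $\Delta$ by constants, and extend $W_\pm$ to $\mathbb R$ by keeping $W_+-W_-=\Delta$. Then $W_\pm'$ are Lipschitz, $|W_\pm'|\le Kw^2$ and $W_\pm(0)=0$.

Let $\hat z=\min(|z|,w/2)$ and

$$q(z)=\frac k{2\Gamma}\big(\sigma^2\hat z+v_{\operatorname{sgn}z}\,\hat z^2\big).$$

We have $q\le(1+o(1))|p|$ uniformly on $\mathbb R$. This follows from (5) when $|z|$ exceeds a large fixed multiple of $w$, and from (4) otherwise. Moreover, almost everywhere,

$$\frac{\sigma^2}2W_\pm''+(\pm\epsilon-\kappa r)W_\pm'+q\,|{\pm\epsilon}-\mu^*|\ge\lambda.\tag{13}$$

For the upper sign, substitution gives equality when $z<w/2$. When $z>w/2$, the left side is

$$-\lambda v_+/v_-+2\epsilon q\ge-\lambda v_+/v_-+\lambda\omega v_+=\lambda.$$

The lower sign is symmetric.

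**Step 2: a bound for arbitrary strategies.** Consider any family with $\mathcal R\to0$. Interpolate between the two functions with the moving average:

$$W(z,a)=\frac{\epsilon+a}{2\epsilon}W_+(z)+\frac{\epsilon-a}{2\epsilon}W_-(z).$$

Average (13) with these weights, and replace $\pm\epsilon$ by $\mu$. By (7), the mean size of this replacement is

$$\sum_\pm\frac{\epsilon\pm a}{2\epsilon}\,|\mu\mp\epsilon|=\frac{\epsilon^2-a\mu}{\epsilon}\le KD.$$

Since $|W_\pm'|+q\le K(w^2+\sigma^2w)$, we obtain

$$\frac{\sigma^2}2W_{zz}+(\mu-\kappa r)W_z+q|\mu-\mu^*|\ge\lambda-K(w^2+\sigma^2w)D.$$

Now apply Itô's formula to $e^{-\rho t}W(z_t,a_t)$, noting that $W_a=\Delta/(2\epsilon)$. The initial value, the term $\rho W$, and the difference between the drifts $b\mu-\kappa X$ and $\mu-\kappa r$ together contribute $w^2\,O(\sigma^2+\delta+\langle|z|\rangle)=o(\lambda)$. Therefore

$$(1+o(1))\mathcal R-\frac1{2\epsilon}\langle\Delta(z)\dot a\rangle+K\big(\delta^{1/3}+\sigma^2\delta^{-1/3}\big)\mathcal S\ge(1-o(1))\frac\lambda\rho.\tag{14}$$

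By (7) we also have

$$-\frac1{2\epsilon}\langle\Delta(z)\dot a\rangle\le\frac\gamma{2\epsilon}\langle|\dot a|\rangle\le\mathcal S.\tag{15}$$

The hypothesis on $\sigma$ says exactly that the coefficient of $\mathcal S$ in (14) tends to zero.

For fixed $\theta>0$, the same argument applies with $(\gamma,w,\lambda)$ replaced by $(\theta\gamma,\theta^{1/3}w,\theta^{2/3}\lambda)$. It gives

$$\rho(\mathcal R+\theta\mathcal S)\ge(1-o(1))\,\theta^{2/3}\lambda.\tag{16}$$

**Step 3: conclusions.** By Theorem 3, any family with $L=O(\lambda)$ has $\mathcal R\to0$. So (16) with $\theta=1$ and Lemma 4 give $L^*\sim\lambda$, and the band rule attains this.

The threshold rule has $\mathcal R=0$. For it, (16) gives $\liminf\rho\mathcal S/\lambda\ge\theta^{-1/3}$ for every $\theta>0$, so $L/L^*\to\infty$.

Now let a family be optimal to second order. Then $\rho(\mathcal R+\mathcal S)\sim\lambda$. Subtracting this from (16) gives

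$$(\theta-1)\rho\mathcal S/\lambda\ge\theta^{2/3}-1-o(1).$$

Letting $\theta\to1$ from both sides shows that $\rho\mathcal S\sim2\lambda/3=2\gamma/T$.

By (14), the left side of (15) is at least $\mathcal S-o(\lambda)$. Thus both inequalities in (15) are equalities up to $o(\lambda)$. The second gives (11). The first gives

$$\big\langle|\dot a|+\gamma^{-1}\Delta(z)\dot a\big\rangle=o(1/T).$$

This implies (12), because $\Delta/\gamma$ is a fixed function of $z/w$ that increases strictly from $-1$ to $1$ on $[-\frac12,\frac12]$. ∎

### 4.3 Chattering above the Critical Noise

**Theorem 6.** *Assume (A1)–(A3) and $\sigma/\delta^{1/6}\to\infty$. Then*

$$L^*\sim\frac43\sqrt{\frac2\pi}\;c\,\epsilon\,\Gamma\,m_{3/2}\,\frac{\delta^{3/2}}\sigma.\tag{17}$$

*The threshold rule is optimal to second order, while the band rule has $L/L^*\to\infty$. Every family with $L=O(L^*)$ satisfies*

$$\langle|\mu-\mu^*|\rangle=o(\sqrt\delta/\sigma).\tag{18}$$

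*Proof.* Consider any family with $\mathcal R=O(\delta^{3/2}/\sigma)$. This includes the threshold rule and, by Theorem 3, every family with $L=O(\delta^{3/2}/\sigma)$. We show that (18) holds and that $\rho\mathcal S$ is asymptotic to the right side of (17).

**Step 1: reduction to sign changes.** By (9) with $\eta=(\delta^{3/2}/\sigma)^{1/2}$,

$$\langle|\mu-\mu^*|\rangle\le K\delta^{3/4}\sigma^{-5/2}=K\frac{\sqrt\delta}\sigma\Big(\frac{\delta^{1/6}}\sigma\Big)^{3/2}.$$

This is (18). We may therefore replace $\mu$ by $\mu^*$ in $D$. The initial history contributes only $O(\delta)$, so

$$\langle D\rangle=2\epsilon^2\int_0^1\bar G(u)\,e^{-\rho\delta u}\big\langle\mathbf 1_{\{z_tz_{t+\delta u}<0\}}\big\rangle\,du+o(\sqrt\delta/\sigma).\tag{19}$$

**Step 2: the chance of a sign change.** Let $0<s\le\delta$. Solving (1) gives

$$e^{\kappa s}z_{t+s}=z_t+\varsigma\mathcal N+O(s),\qquad\varsigma^2=\sigma^2\int_0^se^{2\kappa v}\,dv.$$

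Here $\mathcal N$ is standard normal and independent of the past at time $t$, and the remainder is surely bounded by $Ks$. The conditional probability that $z_tz_{t+s}<0$ thus lies between the values at $z_t$ of the two functions

$$\varphi(z)=\mathbb P\big(\varsigma\mathcal N>|z|\pm Ks\big).$$

Since $s/\varsigma\le\sqrt\delta/\sigma\to0$, both satisfy, uniformly in $s$,

$$I:=\int\varphi\sim\sigma\sqrt{2s/\pi},\qquad\int|z|\varphi(z)\,dz=O(\sigma^2s).$$

**Step 3: time spent near the threshold.** For either function $\varphi$, choose $\Psi$ with

$$\Psi''=\varphi,\qquad\Psi(0)=0,\qquad\Psi'(\pm\infty)=\pm\frac{Iv_\pm}{2\epsilon}.$$

This is possible because $v_++v_-=2\epsilon$. With $Q(z)=\int_{|y|>|z|}\varphi(y)\,dy$, we have

$$(\mu^*-\kappa r)\Psi'(z)=-\frac{I\Gamma}{2\epsilon}+O(Q(z))\qquad(z\ne0).$$

By (8), $\langle Q(z)\rangle\le K\sigma^{-2}\int|z|\varphi=O(s)=o(I)$. The remaining terms in (2), other than the one containing $\Psi''$, total

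$$I\cdot O\big(\sigma^2+\delta+\langle|z|\rangle+\langle|\mu-\mu^*|\rangle\big)=o(I).$$

Hence $\frac{\sigma^2}2\langle\varphi(z)\rangle\sim I\Gamma/(2\epsilon\rho)$. It follows that, uniformly in $s$,

$$\rho\big\langle\mathbf 1_{\{z_tz_{t+s}<0\}}\big\rangle\sim\frac{\Gamma}{\epsilon\sigma}\sqrt{\frac{2s}\pi}.$$

**Step 4: conclusions.** Insert this in (19) and use $\int_0^1\sqrt u\,\bar G(u)\,du=\frac23m_{3/2}$. Then $\rho\mathcal S$ is asymptotic to the right side of (17).

Since $\mathcal R\ge0$, with equality for the threshold rule, Theorem 3 gives (17) and shows that this rule attains it. Finally $\delta^{3/2}/\sigma=o(\lambda)$, so Lemma 4 gives the claim about the band rule. ∎

**Remark 7.** If $\sigma=O(\delta^{1/6})$, then (14) and (15) still give $\mathcal R+\mathcal S\ge\lambda/K$. Together with Lemma 4 and Theorem 6, this shows that under (A1)–(A3) alone

$$L^*\asymp\min\big(\delta^{4/3},\,\delta^{3/2}/\sigma\big).$$

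The two orders meet when $\sigma\sqrt\delta$, the noise accumulated during one lag, is comparable to the width $w$.

**Remark 8.** The lag benefits the seller. Suppose she has been holding steady, with $\mu=\kappa r$ on $[-\delta,0)$. Then $X_0=r+m_1\delta\kappa r+O(\delta^2)$, and Theorem 1 with Remark 7 gives

$$\sup_\mu J(\mu)=V_0(r)+\frac{c\,\Gamma m_1}\rho\,\delta+o(\delta).$$

Her gain is set by the mean lag. The period of her pulses is set by its second moment, and the cost of chattering by its moment of order $3/2$.

## 5 Conclusions and Future Work

Under (A1)–(A3), a small feedback lag produces the pulsing that motivates [5], with no switching cost in the model, provided $\sigma\ll\delta^{1/6}$. For $\sigma\gg\delta^{1/6}$, a single switching reputation, applied to posted plus pending feedback, remains optimal to second order.

For $\kappa=0$ the mean period is $T=(96\,c\,m_2/k)^{1/3}\delta^{2/3}$, which depends on neither the noise nor the capacity $\epsilon$. For example, take $h(R)=1+0.15R/(1+R)$ and $\rho=0.1$ from [5], with a fixed lag $\delta$. Then $r\approx0.209$ and $T\approx3.8\,\delta^{2/3}$.

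Two cases remain open. When $\sigma/\delta^{1/6}$ has a finite positive limit, we have found the order of $L^*$ but not its constant or a rule attaining it. We have also not treated fixed $\sigma$, where absorption is no longer negligible.

## Appendix: Proof of Theorem 1

Put $\alpha=\sigma^2/2$ and $g_\sigma=g+\alpha h''$. We have $g'<0$ where $\kappa x\le1$, and $g\le-\rho h(0)$ where $\kappa x\ge1$. So, for small $\sigma$, the function $g_\sigma$ changes sign once, from positive to negative. It is bounded away from zero outside any fixed neighborhood of $r$.

### A.1 The Switching Point

Use the same control from two starting points. Since $h$ is increasing and concave,

$$0\le V_0'(x)\le2\,\mathbb E\int_0^\infty e^{-\rho t}h'(\underline X_t)\,dt,$$

where $\underline X$ starts at $x$ and uses $\mu\equiv-\epsilon$. Thus $V_0'\le K$ and $V_0'(+\infty)=0$. It follows that $p(-\infty)=+\infty$ and $p(+\infty)=-h(\infty)<0$.

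Where $p\ne0$, differentiating (3) gives

$$\alpha p''+(\epsilon\operatorname{sgn}p-\kappa x)p'=(\rho+\kappa)p-g_\sigma.\tag{20}$$

So $g_\sigma>0$ at a positive local maximum of $p$, and $g_\sigma<0$ at a negative local minimum. If $p(x_1)<0<p(x_2)$ with $x_1<x_2$, such a minimum would lie to the left of such a maximum, which is impossible.

Hence there is a point $r_\sigma$ with $p\ge0$ on its left and $p\le0$ on its right. On each side, (20) holds with the drift $d(x)=\mu^*(x)-\kappa x$.

Suppose $r_\sigma>r+\eta$ for a fixed $\eta>0$, along a sequence $\sigma\to0$. Let $Y$ start at $r$ with drift $\epsilon-\kappa Y$ and volatility $\sigma$, and let $\tau$ be its hitting time of $r_\sigma$. Then

$$p(r)=\mathbb E\int_0^\tau e^{-(\rho+\kappa)t}g_\sigma(Y_t)\,dt.$$

As $\sigma\to0$, $Y$ converges to a strictly increasing path, along which $g<0$, and $\tau$ stays bounded away from zero in probability. Since $g_\sigma$ grows at most linearly, $p(r)<0$ for small $\sigma$. This contradicts $r<r_\sigma$. The case $r_\sigma<r-\eta$ is symmetric, so $r_\sigma\to r$.

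### A.2 An Integral Formula

For small $\sigma$, the drift $d$ points towards $r_\sigma$ and $|d|\ge\frac12\min(v_+,v_-)$. Suppose $f$ is continuous and $\alpha f'+df=-F$ away from $r_\sigma$. Suppose also that $F$ and a primitive of $f$ grow at most polynomially. The homogeneous solutions grow at least exponentially, so variation of constants gives

$$f(x)=-\int\frac{F(y)}{d(y)}\,\pi_x(dy),\qquad\pi_x(dy)=\frac{|d(y)|}\alpha\exp\Big(-\frac1\alpha\Big|\int_x^yd\,\Big|\Big)dy.\tag{21}$$

Here $\pi_x$ is a probability measure on the half-line leading from $x$ away from $r_\sigma$.

Under $\pi_x$, the variable $\alpha^{-1}|\int_x^yd|$ is standard exponential. Hence the $j$th moment of $|y-x|$ is $O(\alpha^j)$. For $0<\pm z\le1$, its mean is $\alpha/v_\mp+O(\alpha(\alpha+|z|))$.

Now suppose $F=F_0+O(|z|+z^2)$ for a constant $F_0$. This constant enters the two one-sided values of (21) at $r_\sigma$ with opposite signs. Equating these values gives

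$$F_0=O(\alpha),\qquad f=O(\alpha+|z|+z^2).\tag{22}$$

### A.3 Estimates for $p$

Take $f=p'$ and $F=g_\sigma-(\rho+\kappa)p$. Since $F=O(1+|z|)$, formula (21) gives $p'=O(1+|z|)$, and then $F'=O(1+|z|)$.

So (22) applies with $F_0=g_\sigma(r_\sigma)$. It yields $r_\sigma=r+O(\alpha)$ and $F'=-k+O(\alpha+|z|+z^2)$. Substituting again in (21), we find for $|z|\le1$, up to errors $O((\alpha+|z|)^2)$,

$$v_-p'=F_0-k\Big(z+\frac\alpha{v_-}\Big)\quad(z\ge0),\qquad v_+p'=-F_0+k\Big(z-\frac\alpha{v_+}\Big)\quad(z\le0).$$

Adding these at $z=0$ gives $p'(r_\sigma)=-k\alpha/\Gamma+O(\alpha^2)$. Hence

$$p'=-\frac k\Gamma\big(\alpha+v_\pm|z|\big)+O\big((\alpha+|z|)^2\big),$$

and integration gives (4).

Estimate (4) implies (5) for $|z|\le\eta$, with $\eta$ small and fixed. On each half-line $|z|\ge\eta$, the function $|p|$ is bounded below at the endpoint and at infinity. At an interior minimum of $|p|$, equation (20) gives $(\rho+\kappa)|p|\ge|g_\sigma|$. This proves (5).

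### A.4 Estimates for $V_1$

The function $V_1$ is the resolvent of the diffusion with drift $d$, applied to the bounded function $\epsilon^2h'+\mu^*\xi$. So $|V_1|\le K$, and (21) gives $|V_1'|\le K$.

Let $\xi_0=\xi(r_\sigma)$. Since $\xi=\kappa(h+p)-h'$ is bounded, (4) gives $\xi-\xi_0=O(|z|)$. By (6), the function $f=V_1'+\xi_0$ solves $\alpha f'+df=-F$ with

$$F=\epsilon^2h'+\mu^*(\xi-\xi_0)+\kappa x\xi_0-\rho V_1=F_0+O(|z|),$$

where $F_0=\epsilon^2h'(r_\sigma)+\kappa r_\sigma\xi_0-\rho V_1(r_\sigma)$. Then (22) and the boundedness of $V_1'+\xi$ give $|V_1'+\xi|\le K(\sigma^2+\bar z)$.

Finally, $g(r)=0$ gives $\xi_0=-\kappa rc-\rho h(r)+O(\alpha)$. So $F_0=O(\alpha)$ is the stated formula for $\rho V_1(r_\sigma)$. ∎
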